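# The predictive stochastic complexity for finite-state models can be superlinear

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictive code for finite-state models encodes each symbol with the machine selected from the past data by penalized maximum likelihood. Weinberger and Feder (1994) showed that, for a suitable logarithmic penalty and each fixed finite-state source, its mean length exceeds the semi-predictive stochastic complexity by at most a constant. We show that such an equivalence can be neither uniform in the source nor valid for all ergodic sources, even to first order.

We consider selection among all machines, with any tie-breaking rule and any nondecreasing penalty per state satisfying $\lambda(i)\ge c\log i$ and $\lambda(i^3)=O(\lambda(i))$. This includes their penalty and the asymptotic minimum description length (MDL) penalty. For every large $n$ there is a source with $n^{1/2+o(1)}$ states whose first $n$ symbols have semi-predictive complexity at most $n^{1/2+o(1)}$ and, with high probability, predictive complexity of order $n\log n$. No larger order is possible. We also construct stationary ergodic processes of zero entropy on which the predictive code length almost surely exceeds any prescribed $o(n\log n)$ rate infinitely often.

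*AMS Subject Classification:* Primary 62B10, 94A29; secondary 60G10.

*Key words:* Stochastic complexity; finite-state processes; plug-in codes; universal coding; lower bounds.

## 1. Introduction

The stochastic complexity of a string relative to the finite-state (FS) models can be defined through several codes (Rissanen, 1986a, b). The semi-predictive complexity $l_{\rm SP}$ comes from a code that describes one machine, chosen from the whole string, and learns its parameters sequentially. The predictive complexity $l_{\rm P}$ comes from a 'plug-in' code that also estimates the machine anew after each symbol. Using a penalized likelihood estimator, Weinberger and Feder (1994) proved that
$$E[\,l_{\rm P}(X_1^n)-l_{\rm SP}(X_1^n)\,]\le O(1) \tag{1}$$
for every fixed ergodic FS source. They proposed $2^{-l_{\rm P}}$ as a universal process for coding, prediction and gambling.

The semi-predictive code has stronger guarantees than (1) passes on to the predictive one. Its redundancy is $O(k\log (kn))$ uniformly over the sources with $k$ states, and it attains the entropy rate of every stationary ergodic process. One might expect the predictive code to share these properties, at least up to $o(n)$ bits. We show that it has neither, for their penalty and for a range of others specified in Section 2. The code can spend order $n\log n$ bits on a sample of an FS source with about $\sqrt n$ states, although about $\sqrt n$ bits suffice. Its length per symbol can also be unbounded on a single ergodic process of zero entropy.

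Earlier negative results on plug-in codes are of two kinds. The first kind concerns the optimal logarithmic redundancy. Weinberger and Feder (1994, Section 4) point out that the plug-in approach does not attain it for every individual sequence, whereas a mixture does (Weinberger et al., 1994). In misspecified one-parameter exponential families, plugging in a parameter estimate changes the coefficient of $\log n$ (Grünwald and de Rooij, 2005; Grünwald and Kotłowski, 2010).

The second kind exhibits larger losses for model classes and weights designed for the purpose (Poland and Hutter, 2005; Grünwald and Langford, 2007). The closest to ours is Example 8 of Poland and Hutter, where a run of equal symbols refutes deterministic hypotheses one at a time. We use the same idea of successive elimination. Here, however, the class and the penalty are given and only the data can be designed. The main task is therefore to determine the behavior of an exact minimizer among all FS machines. To our knowledge, it was not known that this predictive code can miss the entropy rate of an ergodic source.

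The mechanism is as follows. Suppose the fitted machine counts a run of zeros along a chain of states, and the last state has so far seen only ones. If the current run was entered through an edge never used before, the estimator can point that edge anywhere in the chain without paying a penalty. A few earlier runs that ended prematurely make the later part of the chain fit slightly better. The best choice is then the one that has just reached the last state, so the code predicts a one with near certainty. When a zero arrives, the estimator moves the edge back and repeats the mistake.

Section 2 gives the definitions and the strings used in the construction. The results are proved in Section 3 and discussed in Section 4. The structure of the minimizing machine is determined in the appendix.

## 2. Predictive coding with an estimated machine

Let $A$ be an alphabet of $\alpha\ge2$ letters containing 0 and 1. All our data strings use only these two letters. Logarithms are to base 2.

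A machine $M=(Z,f,z_0)$ has a finite state set $Z$ of size $|M|$, a next-state function $f:Z\times A\to Z$, and an initial state $z_0$. We extend $f$ to words. Given distributions $Q(\cdot\,|z)$ on $A$, we write $Q(u|z)$ for the probability of emitting the word $u$ from $z$. We use the same notation for sets of infinite sequences. The empirical entropy is defined by
$$i\hat H(x_1^i|M)=\min_Q\,[-\log Q(x_1^i|z_0)],$$
and the minimum is attained by the empirical frequencies at each state. We study the estimators
$$\hat F(i)\in\arg\min_M\{\,i\hat H(x_1^i|M)+\lambda(i)|M|\,\}, \tag{2}$$
with ties broken in any way. The minimum is over all machines, the initial state included. (For the proof of (1), Weinberger and Feder fix one initial state for each next-state function.)

We call the penalty *admissible* if it is positive and nondecreasing for $i\ge1$ and, for some constants $0<c\le1\le C$,
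$$\lambda(i)\ge c\log i,\qquad \lambda(i^3)\le C\lambda(i),\qquad i\ge2. \tag{3}$$
An admissible penalty is at most polylogarithmic. Every $\beta\log^{s}(i+1)$ with $\beta>0$ and $s\ge1$ is admissible. Weinberger and Feder use $s=1$ and $\beta>2\alpha+1$. The asymptotic MDL criterion, or BIC, has $s=1$ and $\beta=(\alpha-1)/2$.

Run $\hat F(i)$ on $x_1^i$. Let $\hat z_i$ be its final state, and let $\mu_i(za)$ be the number of times it reads $a$ in state $z$. The predictive complexity is
$$l_{\rm P}(x_1^n)=-\sum_{i=0}^{n-1}\log\frac{\mu_i(\hat z_ix_{i+1})+\tau}{\sum_{a}\mu_i(\hat z_ia)+\alpha\tau}, \tag{4}$$
where $\tau=1$ (Laplace) or $\tau=1/2$ (Krichevsky and Trofimov, 1981). Each ratio in (4) is at least $\tau/(i+\alpha\tau)$. Hence every string satisfies
$$l_{\rm P}(x_1^n)\le n\log n+O(n). \tag{5}$$

To obtain $l_{\rm SP}$, compute (4) with a fixed machine, add the length of Rissanen's code for its index in a list ordered by size, and minimize over the machine. Each state contributes regret $O(\log n)$, and the index of a $k$-state machine costs $O(k\log 2k)$ bits. Thus, for every $M$ with $k$ states and every $n\ge2$,
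$$l_{\rm SP}(x_1^n)\le n\hat H(x_1^n|M)+O(k\log (kn)). \tag{6}$$

We now describe the data. Let $m$ be a large multiple of 4, and put
$$\kappa=\lceil40C\rceil,\qquad \eta=c/20,\qquad W=\lceil\lambda(m)\rceil,\qquad N_0=\kappa mW.$$
Asymptotic notation refers to $m\to\infty$ and is uniform in the data, with constants depending only on $\alpha$ and $\lambda$. In particular, $c\log m\le W=m^{o(1)}$.

Let $g=\lceil2\log m\rceil$ and $h=2(g^2+2g+2)$. A *label* is a word
$$11\,0^g\,b_1\,0^g\,b_2\cdots0^g\,b_g\,0^g,\qquad b_1,\dots,b_g\in\{0,1\}.$$
It has length $h/2$, and at most a fraction $1/g$ of its symbols are ones. Form words $V_1,\dots,V_W$ of $\lceil4m/h\rceil$ labels each, and a *marker* $U$ of $\lceil(6\kappa+8)m/h\rceil$ labels. Use no label twice; this is possible because there are at least $m^2$ labels. Then $|V_w|\ge2m$ and $|U|\ge(3\kappa+4)m$.

The word $V_w1$ is the *full head* of index $w$. In each $V_w$ fix $m$ positions that carry a zero and lie outside the first and last labels. For each such position, take the prefix of $V_w$ ending there and change its last symbol to 1. These are the $m$ *cut heads* of index $w$. No head is a prefix of another.

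A *round* is a word $y\,0^j1\,U$, where $y$ is a head. We call $0^j1$ its *run* and $j$ the length of the run. The run is *full* if $j=m$. Three kinds of rounds are allowed:

- *ordinary*: a full head and a full run;
- *short*: a full head and $m/4\le j<m/2$;
- *cut*: a cut head and a full run.

The ordinary rounds $R_w=V_w10^m1U$ have a common length $\ell=\Theta(m)$. In a concatenation of ordinary rounds, every block of zeros outside the runs is shorter than $h$.

For a proper prefix $p$ of an ordinary round, possibly empty, let $S(p)$ be the set of words $s$ such that $ps$ is an ordinary round. Let $\Gamma(p)$ be the set of infinite sequences that begin with $sR_w$ for some $s\in S(p)$ and some $w$. A *window* is a subword of length $h$ of one of $U,V_1,\dots,V_W$.

**Lemma 1.**

(a) *Windows taken at different positions, or from different words, are different. None equals $0^h$.*

(b) *If $S(p)\ne S(p')$, then $\Gamma(p)$ and $\Gamma(p')$ are disjoint.*

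(c) *If $|p|\le|V_1|-h/2$ and $S(p)=S(p')$, then $p=p'$.*

**Proof.** In $U$ and $V_w$, the pattern 11 occurs only at the start of a label. Its first occurrence in a window starts a label that lies wholly in the window. This label and its offset identify the position, which proves (a).

Suppose a sequence begins with both $sR_w$ and $s'R_{w'}$, where $s\in S(p)$ and $s'\in S(p')$. If $|s'|<|s|$, the block $0^m$ of $R_{w'}$ lies inside $sR_w$. This forces $|s|\equiv|s'|\pmod\ell$, which is impossible since $0<|s|-|s'|<\ell$. By symmetry $|s|=|s'|$, so $s=s'$.

If $p\ne p'$, then $ps$ and $p's$ are different ordinary rounds, and they differ within the last labels of their heads. Hence $|p|=|p'|>|V_1|-h/2$. Both prefixes then contain their first labels, so $S(p)=\{s\}=S(p')$. This proves (b) and (c). □

Let $F$ be the partial machine whose states are the distinct sets $S(p)$. On the symbol $a$ it moves from $S(p)$ to $S(pa)$, or to the state of the empty prefix if $pa$ is a whole ordinary round. Its number of states satisfies
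$$k\le W(|V_1|+1)+m+1+|U|=O(mW). \tag{7}$$
The states $v_i=S(V_w10^i)$, $0\le i\le m$, do not depend on $w$. They form the *chain*.

We extend $F$ to read the other rounds. For each cut head $p1$, send the 1-edge of $S(p)$ to $v_0$. For $m/4\le j<m/2$, send the 1-edge of $v_j$ to the state in which the marker begins. By Lemma 1(c), the branching points of the prefix tree of the heads are distinct states. Therefore $F$ can generate heads and run lengths independently, with any prescribed distributions.

## 3. The main results

Throughout this section the penalty is admissible. All statements hold for every tie-breaking rule in (2).

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every large $n$ there is an irreducible aperiodic FS source with $O(\sqrt{n\lambda(n)})$ states such that:*

(a) *for every string $x_1^n$ that it can emit, both $-\log P(x_1^n)$ and $l_{\rm SP}(x_1^n)$ are $O(\sqrt{n\lambda(n)}\,\log n)$;*

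(b) *with probability $1-o(1)$, the code (4) assigns probability at most $n^{-1/2}$ to at least $\gamma n$ of the symbols $X_1,\dots,X_n$, so that*
$$l_{\rm P}(X_1^n)\ge\tfrac12\gamma\,n\log n.$$

By (5), this order is the largest possible. The source depends on $n$, so there is no conflict with (1). Taking $n=\lfloor\delta k^2/\log k\rfloor$ for a small constant $\delta$ gives a lower bound on the remainder in any inequality of that form.

**Corollary.** *Let $\lambda(i)=\beta\log(i+1)$ with $\beta>0$. For every large $k$ there are a source with at most $k$ states and a length $n$ such that*
$$E\,l_{\rm P}(X_1^n)=\Omega(k^2),\qquad E\,l_{\rm SP}(X_1^n)=O(k\log k).$$

The failure also occurs for a single process and for a single sequence.

**Theorem 2.** *For every positive sequence $\varepsilon_n\to0$ there is a stationary ergodic binary process of zero entropy such that, almost surely,*
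$$\lim_{n\to\infty}\frac{l_{\rm SP}(X_1^n)}n=0,\qquad \limsup_{n\to\infty}\frac{l_{\rm P}(X_1^n)}{\varepsilon_n\,n\log n}=\infty.$$
*Both relations also hold for the expected code lengths.*

**Theorem 3.** *There is an infinite binary sequence in which the frequency of ones tends to zero and for which*
$$\limsup_{n\to\infty}\frac{l_{\rm P}(x_1^n)}{n\log n}>0.$$

The theorems follow from Lemmas 2 and 3. Lemma 2 describes a situation in which every minimizer is almost certain of a one. Lemma 3 shows that this situation arises often, just before a zero.

To combine different values of $m$, we allow the data to start with a *preamble* $\Pi$. This is either empty, in which case we put $q=0$, or a word $\pi_1\cdots\pi_r\bar\pi_{r+1}$. Here $\pi$ is an infinite periodic binary sequence with least period $q$, the bar denotes complementation, and
$$2\le q\le\log m,\qquad m^{7/4}\le r\le m^3/2.$$

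A list of rounds $T_1,\dots,T_N$ is *regular* if $N_0\le N<2N_0$ and, for each $w$:

- at least $N/(2W)$ of the rounds have index $w$;
- at least 98% of those with index $w$ are ordinary;
- at most $\eta m/W$ of those with index $w$ are short.

**Lemma 2.** *Let $m$ be large, and let*
$$x=\Pi\,U\,T_1\cdots T_N\,y\,0^t. \tag{8}$$
*Assume that $\Pi$ is a preamble, that the list is regular, and that $y$ is a cut head which is not the head of any $T_i$. Assume also that $t=m-1-j$, where $j$ is the run length of a short round in the list. Then every minimizer of (2) for $x$ ends in a state in which it has read at least $0.98N$ ones and no other symbol.*

Now draw rounds independently as follows. The index is uniform. With probability $1/100$ the round is cut, and its head is uniform among the cut heads of that index. With probability $\eta m/(4N_0)$ it is short, with a uniform run length. Otherwise it is ordinary. Put $G=UT_1\cdots T_{2N_0}$, so that $|G|=\Theta(m^2W)$.

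**Lemma 3.** *There is $\gamma_0>0$ such that, with probability $1-o(1)$, the word $G$ has the following property. For every preamble $\Pi$, the code (4) applied to $\Pi G$ assigns probability at most $1/(mW)$ to at least $\gamma_0m^2W$ of the symbols of $G$.*

**Proof of Lemma 2.** Let $M=(Z,f,z_0)$ be a minimizer, and let $Q$ be its maximum-likelihood parameter for $x$. The probability of a segment of $x$ means its $Q$-probability from the state in which $M$ starts reading it. We need the following description of $M$, which is proved in the appendix.

**Lemma 4.** *Under the assumptions of Lemma 2, all markers in $x$ end in the same state $z^*$, and the following hold.*

(a) *$Q(\Gamma(p)\,|\,f(z^*,p))>1/2$ for every proper prefix $p$ of an ordinary round.*

(b) *$f(z^*,p)=f(z^*,p')$ if and only if $S(p)=S(p')$. There are exactly $q$ further states, and each gives probability greater than $1/2$ to a subword of $\pi$ of length $2\ell$.*

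(c) *Every full run, every marker, and the final block $0^t$ have probability greater than $1/2$. So does every symbol of $\Pi$ that is read in a state of the form $f(z^*,p)$.*

By (b), we may identify $f(z^*,p)$ with the state $S(p)$ of $F$. Suppose that $Q(0^{t'}|z)>1/2$ for some $m/2\le t'\le m$. The state $z$ is not one of the $q$ further states, because $\pi$ has no long block of zeros. So $z=S(p)$, and by (a) some sequence in $\Gamma(p)$ begins with $0^{t'}$. Hence $z=v_s$ with $s\le m-t'$.

By (c), every full run therefore starts at $v_0$. Every short run starts there too, since it follows a full head read from $z^*$. As $t\ge m/2$, the final block starts at some $v_s$ with $s\le m-t=j+1$.

Write $y=p1$, and consider the edges
$$(S(p),1),\qquad (v_i,1)\quad(0\le i<m),\qquad (v_m,0).$$
By (a), each has probability less than $1/2$. By (c), none is used in a marker or in the preamble. Their use in the heads and runs is now known exactly:

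- By Lemma 1(c) and the choice of $y$, the edge $(S(p),1)$ is used only once, at the end of $y$.
- For $i<m$, the edge $(v_i,1)$ is used if and only if some short run has length $i$.
- The edge $(v_m,0)$ is never used, whereas $(v_m,1)$ is used at least $0.98N$ times.

Since $Q$ consists of empirical frequencies, $Q(0|v_i)=1$ for $m/2\le i<m$. Also $Q(0|v_j)<1$, and $Q(0|v_i)>0$ for all $i<m$. If $s\le j$, then
$$Q(0^t|v_s)\le\prod_{i=j}^{m/2-1}Q(0|v_i)<\prod_{i=j+1}^{m-1}Q(0|v_i)=Q(0^t|v_{j+1}).$$
Redirecting the edge $(S(p),1)$ to $v_{j+1}$ would then increase the likelihood of $x$ without adding a state. This contradicts the choice of $M$. Hence $s=j+1$, and $M$ ends in $v_m$. □

**Remark.** The proof, including that of Lemma 4, compares $M$ with only two machines: a reference machine built from $F$, and $M$ with one edge redirected. It therefore applies to any subclass that contains these machines. The strongly connected machines form such a subclass, since the unused edges of the reference machine can be sent to its initial state.

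**Proof of Lemma 3.** Fix $w$ and $N_0\le N<2N_0$. The expected number of rounds of index $w$ among the first $N$ is $N/W\ge\kappa m$. Each is ordinary with probability $0.99-o(1)$, and the expected number of short ones is at most $\eta m/(2W)$. By Chernoff's bounds, the regularity conditions for this $w$ and $N$ fail with probability $\exp(-\Omega(m/W))$. So, with probability $1-o(1)$, all these lists are regular.

Each of the $m/4$ short run lengths has probability $\eta/N_0$ in a given round. The number of distinct short lengths in the first $N_0$ rounds therefore has mean
$$(1-e^{-\eta}+o(1))\,m/4.$$
Each of the $mW$ cut heads has probability $1/(100mW)$. For $i=1,2$, the number of distinct cut heads in the first $iN_0$ rounds has mean
$$(1-e^{-i\kappa/100}+o(1))\,mW.$$
These counts are sums of negatively correlated indicators, so their variances are at most their means. By Chebyshev's inequality, each equals $1+o(1)$ times its mean with probability $1-o(1)$.

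Choose a cut head that first occurs in one of the rounds $N_0+1,\dots,2N_0$, and a short length $j$ that occurs in the first $N_0$ rounds. Lemma 2 applies $m-1-j$ symbols after that first occurrence of the head. The next symbol is a zero, and (4) gives it probability at most $\tau/(0.98N_0)\le1/(mW)$. Different choices give different positions. Thus we may take any positive constant
$$\gamma_0<\tfrac14(1-e^{-\eta})(e^{-\kappa/100}-e^{-\kappa/50}).\qquad\square$$

**Proof of Theorem 1.** Let $m$ be the largest multiple of 4 with $|U|+2N_0\ell\le n$. By (3), $n=\Theta(m^2W)$ and $\lambda(n)=\Theta(W)$. Hence $mW=\Theta(\sqrt{n\lambda(n)})$, which exceeds $\sqrt n$ for large $n$.

The source emits $U$, followed by independent rounds drawn as above. It is generated by $F$ with a second copy of the chain, which is entered after the cut heads and has no early exits. It has $O(mW)$ states and is irreducible. It is aperiodic because short rounds can have consecutive lengths. The sample $X_1^n$ begins with $G$, so Lemma 3 with the empty preamble gives (b).

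An emitted string of length $n$ meets at most $n/|U|+1=O(mW)$ rounds. Each possible round has probability at least $m^{-2}$. Thus $-\log P(x_1^n)=O(mW\log m)$, and (6) gives (a). □

**Proof of Theorems 2 and 3.** We use the standard construction by periodic approximation (cf. Jacobs and Keane, 1969). Let $B_1=01$, and suppose that $B_j$ has been defined and has length $n_j$. Choose a large $m_j$ with $\log m_j\ge n_j$, and put $W_j=\lceil\lambda(m_j)\rceil$. Let $G_j$ be a word with the property in Lemma 3 for $m=m_j$. Let $D_j$ be $1G_j$, padded with fewer than $n_j$ zeros to a length divisible by $n_j$. Define
$$B_{j+1}=B_j^{\,r_j}D_j,$$
with $r_j$ specified below. Then $n_j$ divides $n_{j+1}$.

Every $B_j$ begins with 01. Consequently, if $m_j^{7/4}\le r\le r_jn_j\le m_j^3/2$, the last $r$ symbols of $B_j^{r_j}$ and the first symbol of $D_j$ form a preamble.

For Theorem 3, take $r_j=\lceil m_j^2/n_j\rceil$, and let $x$ be the sequence that has every $B_j$ as a prefix. Then $n_{j+1}=\Theta(m_j^2W_j)$, and Lemma 3 gives
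$$l_{\rm P}(B_{j+1})\ge\gamma_0m_j^2W_j\log m_j=\Omega(n_{j+1}\log n_{j+1}).$$
A prefix of $G_j$ of length $L$ contains $O((L+m_j)/\log m_j)$ ones. Since $r_jn_j=o(n_{j+1})$, the frequency $d_j$ of ones in $B_j$ tends to zero. For $n_j\le n\le n_{j+1}$, the frequency in $x_1^n$ is at most $2d_j+O(1/\log m_j)$. This proves Theorem 3.

For Theorem 2, take $r_j=2^j|D_j|/n_j$, so that $n_{j+1}=\Theta(2^jm_j^2W_j)$. Choose $m_j$ so large that $n_{j+1}\le m_j^3/2$ and $\varepsilon_n\le4^{-j}$ for all $n\ge m_j$.

Consider the compact group of sequences $\omega=(\omega_j)$ with $0\le\omega_j<n_j$ and $\omega_{j+1}\equiv\omega_j\pmod{n_j}$, with its Haar measure. The multiples of $1$ are dense in this group, so the rotation $\omega\mapsto\omega+1$ is ergodic. Each $\omega_j$ is uniform. Hence the inequality
$$\omega_{j+1}\le r_jn_j-m_j^{7/4} \tag{9}$$
fails with probability at most $2^{1-j}$. By the Borel–Cantelli lemma, it almost surely holds for all large $j$.

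Number the positions in a word from zero. Under (9), the suffix of $B_{j+1}$ starting at $\omega_{j+1}$ begins with the suffix of $B_j$ starting at $\omega_j$. So $\xi(\omega)=\lim_jB_j[\omega_j]$ exists almost surely, and
$$X_i=\xi(\omega+i-1),\qquad i\ge1,$$
is a stationary ergodic process. Almost surely, for all large $j$, the process begins with the suffix of $B_{j+1}$ starting at $\omega_{j+1}$. By (9), that suffix begins with a preamble followed by $G_j$. Lemma 3 gives
$$l_{\rm P}(X_1^{n_{j+1}})\ge\gamma_0m_j^2W_j\log m_j=\Omega(2^{-j}n_{j+1}\log n_{j+1}).$$
Since $\varepsilon_{n_{j+1}}\le4^{-j}$, the second ratio in Theorem 2 tends to infinity along $(n_j)$ almost surely. By Fatou's lemma, so does its expectation.

Finally, a cycle of $n_j$ states with a suitable initial state can predict the symbols $B_j[(\omega_j+i-1)\bmod n_j]$. Such a symbol differs from $X_i$ with probability at most $\sum_{s\ge j}2^{-s}$. By the ergodic theorem and (6), for each $j\ge2$ the limit superior of $l_{\rm SP}(X_1^n)/n$ is almost surely at most the binary entropy of $2^{1-j}$. Thus $l_{\rm SP}(X_1^n)/n\to0$ almost surely. The ratio is bounded, so it also tends to zero in the mean. Since $l_{\rm SP}$ satisfies Kraft's inequality, the entropy rate is zero. □

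## 4. Discussion

The predictive and semi-predictive complexities are equivalent for a fixed FS source in the sense of (1), but they are different measures of the complexity of a string. On the sequence of Theorem 3, a one-state code has vanishing rate, while the predictive code has unbounded rate. Decisions based on $2^{-l_{\rm P}}$ inherit the failure. On that sequence, guessing the most probable symbol has an error frequency with positive upper limit, whereas always guessing zero has error frequency tending to zero.

Theorem 2 is of a different nature from the absence of universal redundancy rates (Shields, 1993). That result applies to every code, and it allows the redundancy per symbol to tend to zero. Here the redundancy per symbol is unbounded.

The loss is caused by repeated selection of a single machine, and a sequential code can avoid it. The mixture of the fixed-machine codes, weighted as in $l_{\rm SP}$, is sequential and never longer than $l_{\rm SP}$. Mixtures over FS models are studied by Weinberger et al. (1994) and, for ergodic sources, by Dębowski (2020).

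Our results determine the order of the worst case but not its constant, and the $\gamma$ obtained is very small. They do not cover the estimator that minimizes the semi-predictive code length itself, which is not of the form (2). We also do not know whether sources with far fewer than $\sqrt n$ states can force linear redundancy.

## Appendix

**Proof of Lemma 4.** For a list of $K$ items with multiplicities $K_y$ and empirical distribution $\hat P$, put $\Phi=\sum_yK_y\log(K/K_y)$. We use two elementary facts.

(i) For any distribution $P$, the sum of $-\log P(y)$ over the list equals $\Phi+KD(\hat P\|P)$.

(ii) Appending an item $y$ increases $\Phi$ by at most $\log(e(K+1))$. If $K_y>0$, the increase is also at most $\log(K/K_y)$.

The first bound in (ii) follows from $\Phi=K\log K-\sum_yK_y\log K_y$. The second follows by applying (i) to the longer list with $P=\hat P$.

Write $\lambda=\lambda(|x|)$ and $\Lambda=2\log m$. Since $m\le|x|\le m^3$, we have
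$$W-1\le\lambda\le CW,\qquad \log(e(N+1))\le\Lambda\le\frac2c\min(\lambda,W).$$
Let $\Phi_H$ be the value of $\Phi$ for the $N+1$ heads in (8), and let $\Phi_R$ be its value for the lengths of the $N$ complete runs. At most $\eta m$ runs are short, so (ii) gives
$$\Phi_R\le\eta m\Lambda\le\lambda m/10.$$
Put $\Phi_\Pi=\log(er/q)$, or $\Phi_\Pi=0$ if the preamble is empty. Regularity implies that each $R_w$ occurs at least $0.49\kappa m\ge19m$ times in the list.

The *loss* of a segment is minus the logarithm of its probability. Let $L_\Pi$, $L_U$, $L_H$, $L_R$ and $L_0$ be the total losses of $(M,Q)$ on the preamble, the markers, the heads, the complete runs and the final block $0^t$, respectively.

The reference machine consists of $F$ and a cycle of $q$ states that follows $\pi$. On the last symbol of $\Pi$ it moves to the state of $F$ in which the marker begins. If $\Pi$ is empty, it starts in that state.

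If a state reads one symbol $K$ times and another symbol once, the least possible loss on these symbols is
$$\log(K+1)+K\log(1+1/K)=\log(eK)+o(1)\qquad(K\to\infty). \tag{A.1}$$
So the reference machine can read $\Pi$ with loss $\Phi_\Pi+o(1)$. Give $F$ the empirical distributions of the heads and of the run lengths. The final block then has probability at least $1-\eta m/N=1-o(1)$. Since $M$ is a minimizer,
$$L_\Pi+L_U+L_H+L_R+L_0+\lambda(|M|-k-q)\le\Phi_\Pi+\Phi_H+\Phi_R+o(1). \tag{A.2}$$
In particular, $|M|$ and the five losses are at most $m^{1+o(1)}$. Note also that $\Phi_\Pi+\lambda q\le m^{o(1)}$.

*Step 1: markers of small loss end in a single state.*

Call an occurrence of $U$ or $V_w$ *cheap* if its loss is at most $\sqrt m$. Each of these words occurs at least $m$ times, so each has a cheap occurrence. Let $b$ be the number of markers that are not cheap. Then
$$b\le L_U/\sqrt m\le m^{1/2+o(1)}.$$
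Let $J\ge1$ be the number of distinct states in which cheap markers end.

A state gives probability greater than $1/2$ to at most one word of length $h$. If such a word exists, call it the *tag* of the state. In a cheap occurrence, the losses of the windows sum to at most $h\sqrt m$. Hence all but $h\sqrt m$ of these windows are the tags of the states in which they begin.

Choose one cheap occurrence of each $V_w$, and $J$ cheap markers with different final states. These markers are in different states at each position, since otherwise they would end in the same state. By Lemma 1(a) and (7), the number of states tagged by windows is at least
$$W|V_1|+J|U|-(W+J)h(\sqrt m+1)\ \ge\ k-m-m^{1/2+o(1)}+(J-1)(3\kappa+3)m. \tag{A.3}$$

The $N+1-b$ heads that follow cheap markers start in one of $J$ states. Let $\bar Q$ be the average, over these states, of the distribution of the emitted head. We include an extra outcome for the event that no head is emitted. Each of the observed heads has probability at most $J$ times its $\bar Q$-probability. Let $\hat P$ be their empirical distribution, and put $\Delta=(N+1-b)D(\hat P\|\bar Q)$. By (i) and (ii),
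$$L_H\ge\Phi_H-b\Lambda-(N+1)\log J+\Delta. \tag{A.4}$$

Since $b\Lambda\le L_U$, inequalities (A.2) and (A.4) give
$$L_R+\lambda(|M|-k)\le(N+1)\log J+\lambda m/10+m^{o(1)}. \tag{A.5}$$
Now $N+1\le3\kappa m\lambda$ and $\log J\le J-1$. Bounding $|M|$ from below by (A.3), we obtain
$$L_R+3(J-1)\lambda m\le2\lambda m.$$
Hence $J=1$. Let $z^*$ be the state in which all cheap markers end. The last two displays also give
$$L_R\le2CWm\le N/20,\qquad |M|\le k+m/10+m^{o(1)}. \tag{A.6}$$

*Step 2: runs of small loss join a single chain.*

Call a state $z$ *good* if $Q(0^m1|z)>0.9$. Let $a$ be the number of full runs that start in states that are not good. Each such run has loss at least $\log(10/9)>1/7$. By (A.6), $a\le7N/20$. So at least $N/2$ full runs start in good states.

Fix a good state $u_0$, and put $u_i=f(u_0,0^i)$. Then $Q(0^{m-i}1|u_i)>0.9$. The states $u_0,\dots,u_{m-h}$ are therefore distinct and have tag $0^h$. Adding them to the states counted in (A.3) gives
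$$|M|\ge k-m^{1/2+o(1)}. \tag{A.7}$$
By (A.6), fewer than $m/4$ states remain uncounted.

Let $z$ be any good state. The states $f(z,0^i)$, $0\le i\le m/4$, are distinct and have tag $0^h$. So one of them, say $f(z,0^i)$, equals some $u_{i'}$. That state gives probability greater than $0.9$ to both $0^{m-i}1$ and $0^{m-i'}1$, whence $i=i'$. It follows that $f(z,0^{m/4})=u_{m/4}$.

Thus a run of length $j'$ that starts in a good state has loss at least $-\log Q(0^{j'-m/4}1|u_{m/4})$. Let $\Phi'$ be the value of $\Phi$ for the lengths of these runs. By (i),
$$L_R\ge\Phi'+a/7.$$

To compare $\Phi'$ with $\Phi_R$, append the missing runs to the list. By (ii), each of the $a$ missing full runs adds at most $\log(1+2\eta m/N)=o(1)$.

A missing short run either belongs to a round that follows a marker which is not cheap, or has an index $w$ for which $f(z^*,V_w1)$ is not good. Each such index contributes at least $19m-b\ge16m$ full runs to $a$. So at most
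$$b+\frac a{16m}\cdot\frac{\eta m}W$$
short runs are missing. By (ii), together they add at most $b\Lambda+a/160$. Since $1/7-1/160>1/8$, for large $m$ we have
$$L_R\ge\Phi_R-b\Lambda+a/8.$$

Insert this bound and (A.4) into (A.2), and use $2b\Lambda\le L_U/2$. The result is
$$(L_\Pi-\Phi_\Pi)+\frac{L_U}2+\Delta+\frac a8+L_0+\lambda(|M|-k-q)\le o(1). \tag{A.8}$$
By (A.7), each of $L_\Pi$, $L_U$, $\Delta$ and $a$ is at most $m^{1/2+o(1)}$.

*Step 3: every state of $F$ is needed.*

For each $w$, at least $16m$ copies of $R_w$ start at $z^*$, and they all follow the same path. Since $a<16m$, their run starts in a good state. Since $L_U=o(m)$, their marker has loss $o(1)$. In particular it is cheap, so $f(z^*,R_w)=z^*$.

By Pinsker's inequality, the total variation distance between $\bar Q$ and the empirical distribution of the heads of $T_1,\dots,T_N$ is
$$\delta=O\bigl(\sqrt{\Delta/N}+(b+1)/N\bigr)=o(1/W).$$

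Let $p$ be a proper prefix of a full head. Let $I$ be the set of $w$ such that $V_w1$ extends $p$, and let $\rho\ge1/(2W)$ be the fraction of rounds with index in $I$. No head is a prefix of $p$, and every head that extends $p$ has its index in $I$. Therefore
$$Q(p|z^*)\le\rho+\delta,\qquad \sum_{w\in I}Q(V_w1|z^*)\ge0.98\rho-\delta.$$
So, from $f(z^*,p)$, the model completes a full head with probability at least $0.98-o(1)$.

Now let $p$ be any proper prefix of an ordinary round. From $f(z^*,p)$, the model completes an ordinary round with probability at least $0.98\cdot0.9-o(1)>0.88$, and it is then in $z^*$. Applying this twice gives
$$Q(\Gamma(p)\,|\,f(z^*,p))>0.88^2>1/2.$$
This proves (a). By Lemma 1(b), prefixes with different sets $S(p)$ lead from $z^*$ to different states. So at least $k$ states have the form $f(z^*,p)$.

*Step 4: the preamble and the exact number of states.*

Suppose first that $\Pi$ is not empty, and put $z_i=f(z_0,\pi_1\cdots\pi_i)$. The sequence $z_0,z_q,z_{2q},\dots$ is an orbit of a map on $Z$. It becomes periodic within $|M|$ terms, with least period $d\le|M|$. From time $q|M|$ on, the machine therefore repeats a closed walk of length $qd$. By time $r$ it has completed
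$$K=\Bigl\lfloor\frac{r-q|M|}{qd}\Bigr\rfloor=(1-o(1))\frac r{qd}$$
turns, and $K\to\infty$.

Each turn has loss at most $L_\Pi/K$. Hence any $2\ell$ consecutive steps of the walk have loss at most
$$\Bigl(\frac{2\ell}{qd}+1\Bigr)\frac{L_\Pi}K\le\frac{m^{3/2+o(1)}}r=o(1).$$
Every state on the walk thus gives probability greater than $1/2$ to the next $2\ell$ symbols of $\pi$.

If $z_i=z_{i'}$ on the walk, these continuations agree, so $q$ divides $i-i'$. The minimality of $d$ then shows that $qd$ divides $i-i'$. So the walk has $qd$ distinct states. None has the form $f(z^*,p)$, because every sequence in $\Gamma(p)$ contains $0^m$ within its first $2\ell$ symbols, and $\pi$ does not. Hence
$$|M|\ge k+qd.$$

In the state $z_r$, the machine reads $\pi_{r+1}$ at least $K$ times and then reads its complement. By (A.1), these symbols alone have loss at least $\Phi_\Pi-\log d-o(1)$. Inequality (A.8) now gives $\lambda q(d-1)-\log d\le o(1)$. Since $\lambda\to\infty$, this forces $d=1$.

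Whether or not $\Pi$ is empty, we have shown that $|M|\ge k+q$ and $L_\Pi\ge\Phi_\Pi-o(1)$. Each term on the left of (A.8) is therefore $o(1)$. For large $m$ this means
$$|M|=k+q,\qquad a=b=0,\qquad L_U+L_0=o(1),\qquad L_\Pi=\Phi_\Pi+o(1).$$

Since $b=0$, every marker ends in $z^*$. Since $|M|=k+q$, exactly $k$ states have the form $f(z^*,p)$, one for each set $S(p)$. The other $q$ states lie on the closed walk. This proves (b).

The assertions in (c) about runs, markers and the final block follow from $a=0$ and $L_U+L_0=o(1)$. Finally, the symbols of $\Pi$ read in $z_r$ account for all but $o(1)$ of $L_\Pi$, and $z_r$ does not have the form $f(z^*,p)$. This proves the last assertion of (c). □

## References

Dębowski, Ł. (2020). Bounds for algorithmic mutual information and a unifilar order estimator. arXiv:2011.12845.

Grünwald, P. and W. Kotłowski (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. arXiv:1002.0757.

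Grünwald, P. and J. Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* **66**, 119–149.

Grünwald, P. and S. de Rooij (2005). Asymptotic log-loss of prequential maximum likelihood codes. arXiv:cs/0502004.

Jacobs, K. and M. Keane (1969). 0–1-sequences of Toeplitz type. *Z. Wahrsch. Verw. Gebiete* **13**, 123–131.

Krichevsky, R.E. and V.K. Trofimov (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27**, 199–207.

Poland, J. and M. Hutter (2005). Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inform. Theory* **51**, 3780–3795.

Rissanen, J. (1986a). Stochastic complexity and modeling. *Ann. Statist.* **14**, 1080–1100.

Rissanen, J. (1986b). Complexity of strings in the class of Markov sources. *IEEE Trans. Inform. Theory* **32**, 526–532.

Shields, P.C. (1993). Universal redundancy rates do not exist. *IEEE Trans. Inform. Theory* **39**, 520–524.

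Weinberger, M.J. and M. Feder (1994). Predictive stochastic complexity and model estimation for finite-state processes. *J. Statist. Plann. Inference* **39**, 353–372.

Weinberger, M.J., N. Merhav and M. Feder (1994). Optimal sequential probability assignment for individual sequences. *IEEE Trans. Inform. Theory* **40**, 384–396.
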